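\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear, round]{natbib}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the efficiency ordering of $k$-price auctions under complete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Goel and Zeidel's characterization of the pure-strategy Nash equilibrium outcomes of $k$-price auctions with $n\geq 2$ agents whose valuations are positive, distinct and commonly known. In equilibrium, the $k-2$ highest losing bidders value the object at no more than its price. This one observation restricts both the price and the winner, and one formula for the bids attains every remaining outcome. The argument includes the first-price auction, and yields the rankings by worst-case revenue and welfare.
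\end{abstract}

\section{Introduction}

We revisit the sale of one object to $n\geq 2$ agents with positive, distinct and commonly known valuations. The $k$-price auction gives the object to the highest bidder at the $k$th highest bid, and settles ties by valuation. \citet{gz} determine which winners and prices occur in pure-strategy Nash equilibrium. The winner can be anyone outside the $k-2$ agents with the lowest valuations, and the price can be any non-negative number that is at least each of those valuations and at most the winner's. The first-price auction fits this description as $k=n+1$. Worst-case welfare therefore rises strictly with $k$.

This note gives a simpler proof of their theorem. The original proof first bounds the price and then uses that bound to restrict the winner. Each step is an argument by contradiction with three cases, the main one of which intersects a set of high bidders with a set of high-valuation agents. We instead observe that each of the $k-2$ highest losing bidders could take the object at, or arbitrarily near, the current price. The price thus lies between their valuations and the winner's, which gives both restrictions at once. For the converse, one formula covers all $k$, and two lower bounds on a deviator's payment replace the enumeration of deviations.

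The closest work is that of \citet{gz}, from whom we take the outbidding deviation and the idea of letting the lowest-valuation agents bid as much as the winner. Our bid profile is theirs, with the high bid adjusted so that it also serves for the first-price auction. The efficiency of pure first-price equilibria and the existence of inefficient second-price equilibria are textbook facts \citep[Exercises 18.2 and 18.3]{or}. For $k\geq 3$ and discrete valuations and bids, \citet{tauman} proves that pure equilibria in weakly undominated strategies are efficient. \citet{ms} show that for $k\geq 4$, efficiency can fail once mixing is allowed. Our proof does not rely on any of these results.

\section{Model}

We use the model of \citet{gz}. The set of agents is $N=\{1,\dots,n\}$ with $n\geq 2$, and their commonly known valuations satisfy
\[
v_1>v_2>\dots>v_n>0.
\]
By convention, $v_{n+1}=0$.

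The agents choose bids $b_1,\dots,b_n\geq 0$ simultaneously. Write $b_{(1)}\geq\dots\geq b_{(n)}$ for the sorted bids. The winner is the agent with the smallest index among those who bid $b_{(1)}$. In the $k$-price auction with $k\in\{2,\dots,n\}$, the price is $b_{(k)}$. The label $k=n+1$ stands for the first-price auction, where the price is $b_{(1)}$. If agent $i$ wins at price $p$, we call $(i,p)$ the \emph{outcome}. Her utility is then $v_i-p$, and that of every other agent is $0$. Throughout, \emph{equilibrium} means pure-strategy Nash equilibrium.

\section{Results}

We begin with the characterization of outcomes, which is Proposition 2 of \citet{gz}. Given $k$, set
\[
m=n-(k-2).
\]
The $k-2$ agents with the lowest valuations are then $m+1,\dots,n$, and $v_{m+1}$ is the largest of their valuations, or $0$ if there are none. Goel and Zeidel write the condition $i\leq m$ below in the equivalent form $v_i>v_{n-(k-3)}$.

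\begin{proposition}\label{prop:main}
For every $k\in\{2,\dots,n+1\}$, the equilibrium outcomes of the $k$-price auction are exactly the pairs $(i,p)$ with
\[
i\leq m \quad\text{and}\quad v_{m+1}\leq p\leq v_i.
\]
\end{proposition}

\begin{proof}
Let $b$ be an equilibrium with outcome $(i,p)$. A bid of $0$ either loses or wins for free, so $p\leq v_i$. List the agents in decreasing order of bids, with $i$ first, and let $j$ occupy one of the positions $2,\dots,k-1$. By bidding $b_i+\varepsilon$, agent $j$ wins and pays at most $p+\varepsilon$, since the bids in positions $k,\dots,n$ stay in place and the highest bid rises by $\varepsilon$. This is unprofitable for every $\varepsilon>0$, so
\[
v_j\leq p\leq v_i.
\]
Hence at least $k-2$ valuations are at most $p$, which gives $v_{m+1}\leq p$. Counting the winner's own, at least $k-1$ valuations are at most $v_i$, which gives $i\leq m$.

\medskip
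Conversely, let $i\leq m$ and $v_{m+1}\leq p\leq v_i$. Let the $k-1$ agents in $S=\{i\}\cup\{m+1,\dots,n\}$ bid
\[
h=\max\bigl(\{p\}\cup\{v_j: j\in N\setminus S\}\bigr),
\]
and let all others bid $p$. The price is $p$, since every bid after the first $k-1$ equals $p$ (for $k=n+1$, since $S=N$ and so $h=p$). The winner is $i$, since any $j<i$ lies outside $S$ and bids $p\leq v_i<v_j\leq h$.

All utilities are non-negative, so a profitable deviation must win, and must therefore at least match every other bid. After such a deviation all bids are at least $p$, and so is the price. No member of $S$ gains, as $i$ already wins at $p$ and the others have valuations at most $v_{m+1}\leq p$. If the deviator is outside $S$, there are now $k$ bids of at least $h$, so she pays at least $h$, which is at least her valuation. The profile is therefore an equilibrium.
\end{proof}

The seller's side, which is Proposition 1 of \citet{gz}, now needs no separate argument.\footnote{The two extensions noted by Goel and Zeidel also follow. First, the proof uses only that each agent prefers lower payments and is indifferent between losing and paying her valuation. Second, suppose that $k\leq n$, ties are broken uniformly at random, and agents maximize expected utility. In equilibrium, an agent $j$ tied for the highest bid has $v_j\geq p$ because she could bid $0$, and $v_j\leq p$ because she could win for sure at the same price. As valuations are distinct, no such tie occurs, and the first half of the proof applies. In the second half, let $i$ bid $h+1$. She then wins alone at price $p$, and both lower bounds on a winning deviator's payment still hold.}
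Neither does the welfare ranking, which is their Corollary 1. Write $\underline{W}^k$ for the smallest valuation of an agent who wins in some equilibrium of the $k$-price auction.

\begin{corollary}
For every $k\in\{2,\dots,n+1\}$, the set of equilibrium revenues is $[v_{n-(k-3)},v_1]$, and $\underline{W}^k=v_{n-(k-2)}$. In particular, worst-case revenue rises strictly with $k$, and
\[
v_n=\underline{W}^2<\underline{W}^3<\dots<\underline{W}^{n+1}=v_1.
\]
\end{corollary}

\begin{proof}
By Proposition \ref{prop:main}, the possible winners are $1,\dots,m$. The smallest of their valuations is $v_m$, and the union of their price intervals $[v_{m+1},v_i]$ is $[v_{m+1},v_1]$. Both $v_m$ and $v_{m+1}$ rise strictly with $k$.
\end{proof}

We close by tracing the proof in an example. Take four agents with valuations $(12,9,6,3)$ and let $k=4$, so that the lowest bid sets the price. In any equilibrium, the agents in second and third position could win without moving the price, so it is at least both of their valuations. The price is therefore at least $6$, and the winner, whose valuation exceeds two others, is agent $1$ or agent $2$. For the outcome $(2,7)$, the construction gives $S=\{2,3,4\}$, $h=12$ and $b=(7,12,12,12)$. Nobody can buy for less than $7$, and agent $1$ cannot buy for less than $12$. In the first-price auction, the same construction gives $S=N$ and $b=(p,p,p,p)$ for each $p\in[9,12]$.

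\end{document}
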